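# Off-policy Evaluation and Learning under Truncation by Death in Mixing Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

When patients may die before their outcomes are measured, policies are compared among the patients who would survive under every treatment. Over $T$ decisions this stratum is typically exponentially small, and without principal ignorability its value is only partially identified. We study time-averaged bounded outcomes in a time-homogeneous Markov decision process with death. We assume monotone survival and transition densities bounded above and below, and we do not assume principal ignorability. For a deterministic stationary policy, the sharp bounds on the survivor value converge to explicit functions of Perron eigenvalues. Among all history-dependent randomized policies, a stationary risk-sensitive policy is asymptotically both maximin and minimax-regret. With finitely many states and $n$ independent transitions covering all state-action pairs, the minimax error is $\min\{\sqrt{T/n},\,n^{-1/4}\}$ up to a factor $\log n$, at every horizon $T\ge2$. This rate holds both for estimating the sharp lower bound and for learning a maximin policy. We also give a multiply robust estimator of the long-run bound, which is efficient in the regular case under rate conditions.

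## 1. Introduction

Off-policy evaluation (OPE) estimates the value of a treatment policy from historical data, and off-policy learning (OPL) searches for a good policy. In critical care the outcome may be organ function or quality of life, which does not exist after death. Principal stratification (Frangakis & Rubin, 2002) therefore restricts attention to always-survivors. Chu et al. (2023) brought this idea to OPE and OPL for one decision. They identified the survivor value under monotonicity and principal ignorability, and proposed partial identification as the next problem.

Care is usually sequential. A patient with sepsis is reassessed every few hours and may die in any interval. If the untreated mortality rate per step is $\kappa$, a fraction of order $e^{-\kappa T}$ of patients are always-survivors through $T$ steps, so the data may contain none. They may also be an exponentially small part of those who survive under the target policy. Principal ignorability then requires this small group to resemble all the other survivors.

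Without death, the Markov property removes the curse of horizon from OPE (Kallus & Uehara, 2022). The corresponding question for always-survivors is harder. Their dynamics are unidentified and need not be Markov, even when the population's are. Moreover, a relative error $\epsilon$ in the transition law can change the size of the stratum by a factor $e^{\epsilon T}$.

Under the Markov, monotonicity and mixing assumptions of Section 2, we obtain four results.

- We find the long-run sharp bounds for every deterministic stationary policy, on a general state space. Their width is at most a constant times the square root of the policy's effect on the mortality rate.
- We solve the long-run maximin and minimax-regret problems over all policies. Both reduce to a risk-sensitive Bellman equation, whose risk parameter is determined by the observed law.
- For finite state spaces we find the minimax rate of OPE and OPL at every horizon, up to a logarithm. Accuracy $\varepsilon$ takes about $\min\{T\varepsilon^{-2},\varepsilon^{-4}\}$ transitions, however small the stratum is.
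- When the optimal risk parameter is unique, positive and finite, we derive the efficient influence function (EIF) of the long-run bound. A multiply robust estimator attains it under product-rate conditions.

## 2. Preliminaries

### 2.1. Setup

The living states form a standard Borel space $\mathcal X$, and $\dagger$ denotes death, which is absorbing. The action set $\mathcal A$ is finite, has at least two elements, and contains a reference action $0$. We condition on the baseline state $x_0$; all error bounds are uniform in it.

For each action sequence $\bar a=(a_0,\dots,a_{T-1})$, a patient has potential states $X_t(\bar a)$ that depend only on $a_0,\dots,a_{t-1}$. A living patient has outcome $Y_t=y(X_t)$, where $y:\mathcal X\to[0,1]$ is known. A *policy* may use the whole history and independent randomization. A *stationary policy* is a measurable map $\pi:\mathcal X\to\mathcal A$, and $\pi=0$ means never treating.

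**Assumption 2.1.** For each $\bar a$, the process $X_t(\bar a)$ is Markov. From $x$, action $a$ leads to a living state according to a sub-probability kernel $K_a(x,\cdot)$, and otherwise to $\dagger$.

Sequential randomization identifies $K$. Write $K_af(x)=\int f(x')K_a(x,dx')$, and let $u_k=K_0^k1$ be the probability of surviving $k$ untreated steps.

**Assumption 2.2.** (i) If $X_T(\bar 0)\ne\dagger$, then $X_T(\bar a)\ne\dagger$ for all $\bar a$, almost surely. (ii) $K_au_k\ge u_{k+1}$ for all $a$ and $k\ge0$.

Part (i) is monotonicity. Part (ii) is its observable consequence when it holds at every baseline state and horizon.

**Assumption 2.3.** For a probability measure $\mu$ and some $c\in(0,1)$, we have $c\mu\le K_a(x,\cdot)\le c^{-1}\mu$ for all $x,a$.

This is a strong mixing condition. It allows arbitrarily small mortality. Assumptions 2.1–2.3 are in force throughout, and $C$ denotes a constant depending only on $c$.

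### 2.2. Problem Formulation

Let $\mathsf{AS}$ be the event that $X_T(\bar a)\neq\dagger$ for all $\bar a$. The survivor value is
$$V_T(\pi)=\mathbb E\Big[\frac1T\sum_{t=1}^TY_t(\pi)\,\Big|\,\mathsf{AS}\Big].$$
Call a joint law of the potential states *compatible* if it satisfies Assumptions 2.1 and 2.2(i) with the given $K$. The sharp bounds $\underline V_T(\pi)$ and $\overline V_T(\pi)$ are the infimum and supremum of $V_T(\pi)$ over compatible laws. The worst-case regret $\mathrm{Reg}_T(\pi)$ is the supremum of $\sup_{\pi'}V_T(\pi')-V_T(\pi)$ over the same laws.

OPE now means estimating the sharp bounds. OPL means maximizing $\underline V_T$ or minimizing $\mathrm{Reg}_T$.

### 2.3. Existing Approaches

For one decision, sharp bounds come from trimming the outcome distribution (Horowitz & Manski, 1995; Zhang & Rubin, 2003; Lee, 2009). Huang & Jiang (2026) and Park et al. (2026) develop bounds and policy learning without principal ignorability, and Chen et al. (2026) give related sensitivity bounds. Park et al. (2025) treat several decisions under principal ignorability, with weights that multiply across stages. Shahn (2026) bounds a different cross-world quantity by backward induction. Kallus & Zhou (2020) give infinite-horizon bounds under confounding. To our knowledge, neither the long-run sharp survivor bounds nor the dependence of their estimation error on the horizon was known.

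Several tools are borrowed. The duality between relative entropy and exponential moments underlies our formulas (Donsker & Varadhan, 1975; Dupuis et al., 2000; Ahmadi-Javid, 2012). The risk-sensitive Bellman equation is due to Howard & Matheson (1972), and our contraction argument is a version of Birkhoff's (1957). The weights in Appendix A.2 resemble the risk-level process of Chow et al. (2015). Our main construction adjusts a parameter to an accumulated surplus, an idea from Mertens & Neyman (1981).

## 3. Sharp Identification

A *controlled law* $Q$ specifies the distribution of the next living state given the history and the current action. Let $Q^{\bar a}$ be its path law under $\bar a$, and let $K^{\bar a}$ be the sub-probability law of living paths under $K$. For $b\ge0$ define
$$\mathcal Q_b(K)=\{Q:\ e^{-b}u_T(x_0)\,Q^{\bar a}\le K^{\bar a}\text{ for all }\bar a\}.$$
Let $\underline V_T^b(\pi;K)$ be the infimum of the mean time-averaged outcome of $\pi$ over this set.

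**Lemma 3.1.** *The controlled laws of always-survivors under compatible laws are exactly $\mathcal Q_0(K)$. In particular, $\underline V_T(\pi)=\underline V_T^0(\pi;K)$.*

The parameter $b$ measures departures from monotonicity. If Assumption 2.2(i) is replaced by $P(\mathsf{AS})\ge e^{-b}u_T(x_0)$, the always-survivor law lies in $\mathcal Q_b(K)$.

For $s\in\mathbb R$, consider the eigenproblem
$$e^{\Lambda_\bullet(s)}h_s(x)=\operatorname{opt}_a K_a(e^{sy}h_s)(x).\tag{1}$$
The rule $\bullet$ specifies how $a$ is chosen: by a stationary policy $\pi$, by minimizing, or by maximizing. By Lemma A.1 there is a unique solution with $\log h_s$ bounded and $h_s(x_0)=1$. Put
$$\kappa=-\Lambda_0(0),\qquad \delta_\pi=\kappa+\Lambda_\pi(0)\ge0,\qquad v_\pi=\Lambda_\pi'(0).$$
Here $\kappa$ is the untreated mortality rate, and $\delta_\pi$ is its reduction under $\pi$. The number $v_\pi$ is the long-run mean outcome among those who survive under $\pi$ (cf. Darroch & Seneta, 1965). Define
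$$G_\bullet(\beta)=-\frac{\Lambda_\bullet(-\beta)+\kappa}{\beta},\qquad L_\bullet=\sup_{\beta>0}G_\bullet(\beta),\qquad U_\bullet=\inf_{\beta>0}\frac{\Lambda_\bullet(\beta)+\kappa}{\beta},$$
and let $\gamma_T=\sqrt{\log(2T)/T}$.

**Theorem 3.2.** *For every stationary policy $\pi$ and every $T\ge1$,*
$$|\underline V_T(\pi)-L_\pi|+|\overline V_T(\pi)-U_\pi|\le C\gamma_T.$$
*Moreover, $[L_\pi,U_\pi]\subset[v_\pi-C\sqrt{\delta_\pi},\,v_\pi+C\sqrt{\delta_\pi}]$.*

Principal ignorability, with "follow $\pi$" as the treatment, would give the limit $v_\pi$. Theorem 3.2 determines how wrong that answer can be. For example, suppose outcomes are fair coin flips and survival depends only on the action. For a constant policy with $\delta_\pi<\log2$, the limits are the two roots $\ell$ of $\mathrm{KL}\{\mathrm{Ber}(\ell)\,\|\,\mathrm{Ber}(1/2)\}=\delta_\pi$. For small $\delta_\pi$ they are about $1/2\pm\sqrt{\delta_\pi/2}$.

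The next result concerns the exact finite-horizon bounds.

**Theorem 3.3.** *Let $\Pi$ be either a single stationary policy or the class of all policies. For $b>0$ and $\alpha=1-e^{-b}$,*
$$0\le\sup_{\pi\in\Pi}\underline V_T(\pi)-\sup_{\pi\in\Pi}\underline V^b_T(\pi;K)\le C\alpha\sqrt{\frac{b+\log(2T/\alpha)}{T}}.$$

Thus the long-run bounds are unchanged if always-survivors make up only a fraction $e^{-o(T)}$ of untreated survivors. The factor $\alpha$ is what gives the correct statistical rate at short and intermediate horizons.

## 4. OPE at Every Horizon

Suppose a sub-probability kernel $\widehat K$ satisfies
$$e^{-\epsilon}K_a(x,\cdot)\le\widehat K_a(x,\cdot)\le e^{\epsilon}K_a(x,\cdot)\quad\text{for all }x,a.\tag{2}$$
It need not satisfy Assumption 2.2. Define $\widehat V(\pi)=\underline V_T^{2\epsilon T}(\pi;\widehat K)$, and let $\widehat\pi$ maximize $\widehat V$ over all policies to within $\epsilon$.

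**Theorem 4.1.** *Suppose (2) holds with $0<\epsilon\le1/4$. Then $\widehat V(\pi)\le\underline V_T(\pi)$ for every policy. Both*
$$\sup_{\pi\ \mathrm{stationary}}\{\underline V_T(\pi)-\widehat V(\pi)\}\qquad\text{and}\qquad\sup_{\pi}\underline V_T(\pi)-\underline V_T(\widehat\pi)\tag{3}$$
*are at most $C\sqrt{\log(1/\epsilon)}\,\min\{\epsilon\sqrt T,\sqrt\epsilon\}$.*

Upper bounds are handled by replacing $y$ with $1-y$.

The long-run bound can also be estimated without estimating $K$. We use the following sampling model.

**Assumption 4.2.** The data are $n$ independent copies of $(X,A,S,X')$. The law $q$ of $(X,A)$ satisfies $c\mu/|\mathcal A|\le q(\cdot,a)\le\mu/c$. Given $(X,A)$, the survival indicator $S$ and the next state $X'$ follow $K$.

Fix a stationary $\pi$ and $s$. Let $\nu_s$ be the left eigenmeasure of (1), normalized by $\nu_s(h_s)=1$, and set $\omega_s(x,a)=\mathbb I\{a=\pi(x)\}\,\nu_s(dx)/q(dx,a)$. Define
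$$\chi_{\pi,s}=\omega_s(X,A)\{e^{-\Lambda_\pi(s)}Se^{sy(X')}h_s(X')-h_s(X)\}.$$
Given estimates $(\widehat\omega,\widehat h)$ of $(\omega_s,h_s)$, and writing $\mathbb P_n$ for the sample mean, let
$$\widehat\Lambda_\pi(s)=\log\frac{\mathbb P_n[\widehat\omega(X,A)Se^{sy(X')}\widehat h(X')]}{\mathbb P_n[\widehat\omega(X,A)\widehat h(X)]},\qquad \widehat L_\pi=\frac{\widehat\Lambda_0(0)-\widehat\Lambda_\pi(-\widehat\beta)}{\widehat\beta}.$$
This uses two nuisance pairs, one for $(0,0)$ and one for $(\pi,-\widehat\beta)$. Both pairs and $\widehat\beta$ are fitted on an independent sample, as in cross-fitting. Each $\widehat\omega$ vanishes off its policy's action. Otherwise the fitted functions are uniformly bounded away from zero and infinity. Errors are measured in $L_2(q)$.

**Theorem 4.3.** *Suppose Assumption 4.2 holds.*

*(i) Suppose $\widehat\beta\to\beta\in(0,\infty)$ in probability and at least one member of each nuisance pair is consistent. Then $\widehat L_\pi\to G_\pi(\beta)\le L_\pi$ in probability.*

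*(ii) Suppose $G_\pi$ has a unique maximizer $\beta^*\in(0,\infty)$. In the model that leaves $q$ and $K$ unrestricted, $L_\pi$ has EIF*
$$\varphi=(\chi_{0,0}-\chi_{\pi,-\beta^*})/\beta^*.$$
*Suppose also that $\widehat\beta-\beta^*=o_p(n^{-1/4})$, all four nuisance estimates are consistent, and the product of errors in each pair is $o_p(n^{-1/2})$. Then $\widehat L_\pi-L_\pi=\mathbb P_n\varphi+o_p(n^{-1/2})$.*

## 5. From OPE to OPL

At a finite horizon, a policy can randomize or react to a run of poor outcomes. The next theorem shows that neither helps in the long run.

**Theorem 5.1.** *We have $L_{\min}=\sup_{\pi\ \mathrm{stationary}}L_\pi$. With optimization over all policies,*
$$\Big|\sup_\pi\underline V_T(\pi)-L_{\min}\Big|\le C\gamma_T,\qquad\Big|\inf_\pi\mathrm{Reg}_T(\pi)-(U_{\max}-L_{\min})\Big|\le C\gamma_T.$$
*Choose $\beta$ with $G_{\min}(\beta)\ge L_{\min}-1/T$, and let $h_{-\beta}$ solve the minimizing version of (1). The stationary policy*
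$$\pi^*(x)\in\operatorname*{argmin}_aK_a(e^{-\beta y}h_{-\beta})(x)$$
*attains both optima to within $C\gamma_T$.*

Our last result gives the statistical cost of both tasks. Let
$$r_{n,T}=\min\{\sqrt{T/n},\ n^{-1/4}\}.$$

**Theorem 5.2.** *Let $\mathcal X$ be finite, let $\mu$ be uniform, and suppose Assumption 4.2 holds.*

*(i) Take $\widehat K$ to be the empirical kernel and $\epsilon=C|\mathcal X|\sqrt{|\mathcal A|\log n/n}$. For all $n\ge2$ and $T\ge1$, both errors in (3), the first taken in absolute value, have expectation at most $C'r_{n,T}\log n$. The constant $C'$ depends only on $c$, $|\mathcal X|$ and $|\mathcal A|$.*

*(ii) There is a universal $c_0>0$ such that the following holds with four states, two actions and $c=1/4$, for all $n\ge1$ and $T\ge2$. Every estimator of $\underline V_T$ for the always-treat policy has worst-case mean absolute error at least $c_0r_{n,T}$. Every learner $\widetilde\pi$ has worst-case expected loss $\sup_\pi\underline V_T(\pi)-\mathbb E\underline V_T(\widetilde\pi)\ge c_0r_{n,T}$.*

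In (i), if $\widehat K$ is undefined or the set defining $\widehat V$ is empty, we put $\widehat V=0$.

The error grows with the horizon until $T\asymp\sqrt n$ and then stops growing. The fourth root arises because a mortality effect of order $n^{-1/2}$ cannot be detected, yet it moves the bounds by its square root.

## 6. Conclusion and Future Direction

Under the Markov, monotonicity and mixing assumptions, OPE and OPL for always-survivors require neither principal ignorability nor a sample size that grows with the horizon.

Several restrictions remain. The mixing condition is strong, the evaluation formulas cover deterministic stationary policies, and the two parts of Theorem 5.2 differ by a logarithm. We do not give a polynomial-time algorithm for the finite-horizon estimator $\widehat V$.

A larger survival benefit also widens the bounds, so the maximin criterion can favor a policy that saves fewer patients. In practice it should be combined with a survival constraint such as that of Chu et al. (2023). We leave the constrained problem over history-dependent policies open.

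## A. Technical Proofs

We write $\operatorname{osc}f=\sup f-\inf f$ and $f_s=\log h_s$. Identities between functions of histories hold for $\mu$-almost every sequence of states.

### A.1. The Eigenproblems

Let $h$ solve (1) for $\pi=0$ and $s=0$. Define
$$g(x,a)=\log\frac{K_ah(x)}{K_0h(x)},\qquad g_k(x,a)=\log\frac{K_au_k(x)}{u_{k+1}(x)},\qquad g^\pi(x)=g(x,\pi(x)).$$

**Lemma A.1.** *For each rule, (1) has a unique solution with $f_s$ bounded and $f_s(x_0)=0$. With $D=c^{-2}$, the following hold.*

*(a) $\|f_s\|_\infty\le C$ and $\|f_s-f_{s'}\|_\infty\le D|s-s'|$.*

*(b) $\Lambda_{\min}(s)=\min_\pi\Lambda_\pi(s)$ and $\Lambda_{\max}(s)=\max_\pi\Lambda_\pi(s)$, over stationary policies. A policy that is greedy in (1) attains the optimum.*

*(c) $\Lambda_\pi$ is differentiable, and $|\Lambda_\pi(s')-\Lambda_\pi(s)-(s'-s)\Lambda_\pi'(s)|\le C(s'-s)^2$.*

*(d) $C^{-1}\le e^{\kappa k}u_k\le C$, $\ 0\le g\le C$ and $\sum_k\|g_k-g\|_\infty\le C$. The function $h$ also solves the minimizing problem at $s=0$, and $0\le\delta_\pi\le C\mu(g^\pi)$.*

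*Proof.* For bounded $f$, each probability measure proportional to $e^fK_a(x,\cdot)$ dominates $c^2e^f\mu/\mu(e^f)$. Differentiating along the segment from $f'$ to $f$ gives
$$\operatorname{osc}_{(x,a)}\log\frac{K_ae^f(x)}{K_ae^{f'}(x)}\le(1-c^2)\operatorname{osc}(f-f').$$
A difference of two minima, or of two maxima, lies between the smallest and largest termwise differences. Hence $f\mapsto\operatorname{opt}_a\log K_ae^{sy+f}$ is a contraction modulo constants, which gives existence and uniqueness.

Its values have oscillation at most $2\log(1/c)$. Also, $\operatorname{osc}(f_s-f_{s'})\le(1-c^2)\{|s-s'|+\operatorname{osc}(f_s-f_{s'})\}$. This proves (a).

The operators preserve order, so iterating them gives $\Lambda_{\min}\le\Lambda_\pi\le\Lambda_{\max}$. A greedy policy has the same eigenpair as the optimizing rule. This proves (b).

The Markov kernel $e^{-\Lambda_\pi(s)}K_{\pi(x)}(x,dx')e^{sy(x')}h_s(x')/h_s(x)$ satisfies a Doeblin condition. Its invariant law, written $h_s\nu_s$, defines the left eigenmeasure $\nu_s$. Integrating (1) at $s'$ against $\nu_s$ gives
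$$\Lambda_\pi(s')-\Lambda_\pi(s)=\log\frac{\nu_s(e^{(s'-s)y}h_{s'})}{\nu_s(h_{s'})}.$$
Hoeffding's lemma and (a) now give (c), with $\Lambda'_\pi(s)=\nu_s(yh_s)$.

For (d), comparing $K_0^k1$ with $K_0^kh=e^{-\kappa k}h$ bounds $u_k$. The contraction gives $\|g_k-g\|_\infty\le\operatorname{osc}\log(u_k/h)\le C(1-c^2)^k$. Since $g_k\ge0$ by Assumption 2.2(ii), we get $g\ge0$. Thus action $0$ minimizes $K_ah$, and $\delta_\pi\ge0$ by (b). Finally, $g\le2\log(1/c)$ and $\nu_0\le C\mu$, so
$$e^{\delta_\pi}=\nu_0(e^{g^\pi}h)/\nu_0(h)\le1+C\mu(g^\pi).\qquad\square$$

By (c),
$$|G_\pi(\beta)-v_\pi+\delta_\pi/\beta|\le C\beta.\tag{4}$$
Since $-\kappa-\beta\le\Lambda_\bullet(-\beta)\le0$, we have $L_\bullet\in[0,1]$. Replacing $y$ by $1-y$ turns $L_\bullet$ into $1-U_\bullet$.

### A.2. Proof of Lemma 3.1

A *weight* is a sequence of nonnegative functions $w_t$ of living histories $H_t=(x_0,a_0,\dots,x_t)$. We write $K_aw_{t+1}$ for the integral of $w_{t+1}(H_t,a,\cdot)$ against $K_a(x_t,\cdot)$, and $u_{T-t}$ for $u_{T-t}(x_t)$.

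Call $w$ *conservative* if $K_aw_{t+1}=w_t$ for all $a$ and $t$. If $w_0>0$, it then defines the controlled law with transitions $(w_{t+1}/w_t)K_a$. Write $\mathbb E_w^\pi$ and $V(\pi;w)$ for the expectation and the mean time-averaged outcome under this law. Taking densities identifies $\mathcal Q_b(K)$ with
$$\mathcal W_b=\{w\text{ conservative}:\ w_0=e^{-b}u_T(x_0),\ w_T\le1\}.$$
Applying $K_0$ backward shows that a conservative weight with $w_T\le1$ satisfies $w_t\le u_{T-t}$.

*Proof of Lemma 3.1.* Under a compatible law, let $w_t(H_t)$ be the conditional probability of $\mathsf{AS}$ given the potential states along $H_t$. Always-survivors do not die under any action, so $w$ is conservative. Monotonicity gives $w_0=u_T(x_0)$.

Conversely, take $w\in\mathcal W_0$ and set it to zero after death. Draw a label $Z\sim\mathrm{Ber}(w_0)$. Generate the tree of potential states recursively, with different branches conditionally independent. If $Z=1$, use the transitions $(w_{t+1}/w_t)K_a$. If $Z=0$, multiply the population transition, including death, by $(1-w_{t+1})/(1-w_t)$. Histories with a zero denominator are not reached.

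Along each action sequence the two groups contribute densities $w_T$ and $1-w_T$, so Assumption 2.1 holds. Patients with $Z=1$ survive under every sequence. Their probability $u_T(x_0)$ equals that of all untreated survivors. Hence monotonicity holds and $\mathsf{AS}=\{Z=1\}$ almost surely. $\square$

We need two further facts about weights.

**Lemma A.2.** *If $w_t\le u_{T-t}$ and $K_aw_{t+1}\le w_t$ for all $a,t$, then some $w^*\in\mathcal W_0$ satisfies $w^*\ge w$.*

*Proof.* Set $w_0^*=u_T(x_0)$. If $w_t\le w_t^*\le u_{T-t}$, then $K_aw_{t+1}\le w_t^*\le K_au_{T-t-1}$. Take $w_{t+1}^*$ to be a convex combination of $w_{t+1}$ and $u_{T-t-1}$ whose integral is $w_t^*$. $\square$

Next, let $N$ be a positive weight with $N_0=1$, and let $\sigma\le T$ be a stopping time. Suppose $K_aN_{t+1}\le N_t$ and $K_aw_{t+1}=w_t$ for the actions that $\pi$ takes before $\sigma$. Optional stopping gives $\mathbb E^\pi_w[N_\sigma w_0/w_\sigma]\le1$, so by Jensen's inequality
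$$\mathbb E_w^\pi\log N_\sigma\le\mathbb E_w^\pi\log(w_\sigma/w_0).\tag{5}$$
Suppose also that $w_\sigma/w_0\le e^{\kappa\sigma+B}$. Taking $N_t=\exp\{s\sum_{i=1}^tY_i-t\Lambda_\bullet(s)\}h_s(X_t)$ gives
$$\mathbb E_w^\pi\sum_{t=1}^\sigma\{sY_t-\Lambda_\bullet(s)-\kappa\}\le B+C.\tag{6}$$
This holds for every policy when $\bullet=\max$. It also holds when $\bullet$ is a stationary policy that is followed until $\sigma$.

### A.3. The Main Construction

The next lemma completes any partly specified always-survivor population by adding patients with low outcomes. Its case $\alpha=1$ gives sharpness, and small $\alpha$ gives stability.

**Lemma A.3.** *Let $\alpha\in(0,1]$, and let $m$ be conservative with $m_0=(1-\alpha)u_T(x_0)$ and $m_T\le1$. For each rule $\bullet$ there is a conservative weight $r$ such that $m+r\in\mathcal W_0$ and*
$$V(\pi';r)\le L_\bullet+C\sqrt{\log(2T/\alpha)/T}.$$
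*This holds for $\pi'=\pi$ if $\bullet=\pi$, for every policy $\pi'$ if $\bullet=\min$, and for some policy $\pi'$ if $\bullet=\max$.*

*Proof.* Put $L=L_\bullet$, $M=\log(2T/\alpha)+C_0$ and $\eta=\sqrt{M/T}$. The constant $C_0\ge1$ is fixed in Step 4. We may assume $\eta\le1/(4D)$, since otherwise any completion from Lemma A.2 satisfies the claim.

Let $\Gamma_t=\sum_{i<t}g(x_i,a_i)$. Let $\sigma$ be the first time that $\Gamma_t\ge M$, or $T$ if there is none. Then $\Gamma_\sigma\le M+C$. Set $\beta_t=\eta$ for $t\le\sigma$, and afterward
$$\beta_{t+1}=\beta_t\{1+\eta(Y_{t+1}-L-2D\eta)\}.\tag{7}$$
Thus $|\beta_{t+1}-\beta_t|\le2\eta\beta_t$ and $\beta_t>0$. Write $\phi_t=f_{-\beta_t}$ for the rule $\bullet$.

The *allowed* actions at time $t$ are $\pi(x_t)$ if $\bullet=\pi$, and all actions if $\bullet=\min$. If $\bullet=\max$, only the first maximizer in (1) at $s=-\beta_t$ is allowed. Since $G_\bullet(\beta_t)\le L$, every allowed action satisfies
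$$K_a(e^{-\beta_ty+\phi_t})(x_t)\ge\exp\{-\kappa-\beta_tL+\phi_t(x_t)\}.\tag{8}$$
We build a weight $w$ that is conservative along allowed actions and zero after any other action. Below, $\mathbb E$ means $\mathbb E_w^{\pi'}$ for a policy $\pi'$ that takes only allowed actions.

*Step 1: the weight before $\sigma$.* Let $d_t=u_{T-t}-m_t\ge0$. Put $w_0=d_0=\alpha u_T(x_0)$, and for $t<\sigma$ put
$$w_{t+1}=w_t\,d_{t+1}/K_ad_{t+1},$$
with zero weights remaining zero. We have
$$K_ad_{t+1}=e^{g_{T-t-1}}u_{T-t}-m_t\ge e^{g_{T-t-1}}d_t.$$
By induction and Lemma A.1(d),
$$w_t\le\min\{1,Ce^{-\Gamma_t}\}\,d_t\qquad(t\le\sigma).\tag{9}$$
The weight $\bar w_t=e^{\kappa t-\Gamma_t}h(x_t)$ is conservative, with transitions $\bar P_aF=K_a(hF)/K_ah$. From (9),
$$w_t/w_0\le C\bar w_t/\alpha\le Ce^{\kappa t}/\alpha\qquad(t\le\sigma).\tag{10}$$

*Step 2: outcomes before $\sigma$.* We claim that
$$\eta\,\mathbb E\sum_{t=1}^{\sigma}(Y_t-L)\le CM.\tag{11}$$

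First let $\bullet=\min$. By Lemma A.1(a) and (d), $\psi=\log h-f_{-\eta}$ satisfies $\|\psi\|_\infty\le D\eta$. Put
$$\xi_{t+1}=\eta(Y_{t+1}-L)+\psi(X_{t+1})-\psi(X_t).$$
Inequality (8) says that $\bar P_ae^{-\xi}\ge e^{-g}$. Since $|\xi|\le3D\eta$, it follows that
$$\bar P_ae^{\xi}\le2+C\eta^2-e^{-g}\le e^{g+C\eta^2}.$$
Apply (5) with $N_t=\bar w_t\exp\{\sum_{i\le t}\xi_i-\Gamma_t-C\eta^2t\}$. By (10), $\mathbb E\sum_{t\le\sigma}\xi_t\le CM$. The $\psi$ terms telescope, which gives (11).

In the other two cases, one stationary policy $\pi$ is followed until $\sigma$, and $G_\pi(\eta)\le L$. We have $\bar P_a\ge\mu/C$ and $0\le g^\pi\le C$. Lemma A.1(d) therefore gives $\bar P_ae^{-g^\pi}\le e^{-c_1\delta_\pi}$, where $c_1>0$ depends only on $c$. Applying (5) and (10) with $N_t=\bar w_t\exp\{c_1\delta_\pi t-\sum_{i=1}^tg^\pi(X_i)\}$ yields
$$\delta_\pi\mathbb E\sigma\le CM.$$
By Lemma A.1(c) and (4), $\Lambda_\pi(\eta)+\kappa\le\eta L+2\delta_\pi+C\eta^2$. Now (6) with $s=\eta$, together with (10), gives (11).

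*Step 3: the weight and outcomes after $\sigma$.* For $t\ge\sigma$ put
$$w_{t+1}=w_t\,\frac{\exp\{-\beta_tY_{t+1}+\phi_t(X_{t+1})\}}{K_a(e^{-\beta_ty+\phi_t})(X_t)}.$$
On histories of positive weight, let $z_t=-\kappa(T-t)-\log w_t$. By (8),
$$z_{t+1}-z_t\ge\beta_t(Y_{t+1}-L)-\phi_t(X_{t+1})+\phi_t(X_t).$$
Also $\|\phi_{t+1}-\phi_t\|_\infty\le2D\eta\beta_t$. By (7), the quantity $z_t+\phi_t(X_t)-\beta_t/\eta$ is therefore nondecreasing along every path. Hence
$$z_t-z_\sigma\ge\beta_t/\eta-C\qquad(t\ge\sigma).\tag{12}$$

Since $K_a1\le1$, Jensen's inequality shows that $\log(w_{t+1}/w_t)$ has nonnegative conditional mean. So $\mathbb E(z_T-z_\sigma)\le\kappa T$, and (12) gives $\mathbb E\log(\beta_T/\eta)\le\log(CT)$. Take logarithms in (7) and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. This yields
$$\eta\,\mathbb E\sum_{t>\sigma}(Y_t-L)\le\log(CT)+C\eta^2T\le CM.$$
Together with (11), we obtain $V(\pi';w)\le L+C\eta$.

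*Step 4: fitting $w$ beside $m$.* For $t>\sigma$, (9) and (12) give $w_t\le Ce^{-M}u_{T-t}$, where $C$ does not depend on $C_0$. Choose $C_0$ so that
$$w_t\le\frac{\alpha}{2T}\,u_{T-t}\qquad(t>\sigma).$$
Let $\tau$ be the first $t>\sigma$ with $m_t>u_{T-t}/2$, or $\infty$ if there is none. On $\{\tau\le T\}$ we have $w_\tau\le\alpha m_\tau/T$. Optional stopping for $m$ gives
$$P_w^{\pi'}(\tau\le T)\le\frac{\alpha m_0}{Tw_0}\le\frac1T.$$

The weight $m_t+w_t\mathbb I(t<\tau)$ satisfies the hypotheses of Lemma A.2. Its bound by $u_{T-t}$ follows from (9) up to $\sigma$, and from the definition of $\tau$ afterward. Let $w^*\in\mathcal W_0$ dominate it, and put $r=w^*-m$. Then $r$ is conservative, $r_0=w_0$, and $r_T\ge w_T\mathbb I(\tau>T)$. The path laws of $r$ and $w$ under $\pi'$ are thus within total variation $1/T$. Therefore $V(\pi';r)\le L+C\eta+1/T$. $\square$

### A.4. Proof of Theorems 3.2 and 3.3

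*Proof.* For $w\in\mathcal W_b$ we have $w_T/w_0\le e^{\kappa T+b+C}$. By (6),
$$V(\pi;w)\ge G_\bullet(\beta)-\frac{b+C}{\beta T}.$$
Here either $\pi$ is stationary and $\bullet=\pi$, or $\pi$ is arbitrary and $\bullet=\max$.

Let $\beta_1=\sqrt{(1+b)/T}$. For $\beta\le\beta_1$, (4) gives $G_\pi(\beta)\le G_\pi(\beta_1)+C\beta_1$. Taking minima over stationary policies gives the same inequality for $G_{\max}$. Optimizing over $\beta\ge\beta_1$ therefore yields, in both cases,
$$V(\pi;w)\ge L_\bullet-C\sqrt{(1+b)/T}.\tag{13}$$

Inequality (13) with $b=0$ and Lemma A.3 with $m=0$ give $|\underline V_T(\pi)-L_\pi|\le C\gamma_T$. Taking $\beta=\sqrt{\delta_\pi}$ in (4), or $\beta\downarrow0$ if $\delta_\pi=0$, gives $L_\pi\ge v_\pi-C\sqrt{\delta_\pi}$. Replacing $y$ by $1-y$ completes Theorem 3.2.

For Theorem 3.3, write $W(b)=\sup_{\pi\in\Pi}\underline V_T^b(\pi;K)$. Clearly $W(b)\le W(0)$. Let $\bullet=\pi$ if $\Pi=\{\pi\}$, and $\bullet=\min$ otherwise. By Lemma A.1(b), $L_{\min}$ is the supremum of $L_\pi$ over stationary policies. In either case (13) gives
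$$W(b)\ge L_\bullet-C\sqrt{(1+b)/T}.$$
For $m\in\mathcal W_b$, take $r$ from Lemma A.3. Then $V(\pi;m+r)=(1-\alpha)V(\pi;m)+\alpha V(\pi;r)$. Taking the infimum over $m$ and then the supremum over $\Pi$ gives
$$W(0)\le(1-\alpha)W(b)+\alpha\big\{L_\bullet+C\sqrt{\log(2T/\alpha)/T}\big\}.$$
Subtracting $W(b)$ and using its lower bound proves the claim. $\square$

### A.5. Proof of Theorem 4.1

*Proof.* Under (2), path measures and $u_T(x_0)$ each change by a factor of at most $e^{\epsilon T}$. Hence
$$\mathcal Q_0(K)\subset\mathcal Q_{2\epsilon T}(\widehat K)\subset\mathcal Q_{4\epsilon T}(K).$$
So $\underline V_T^{4\epsilon T}(\pi;K)\le\widehat V(\pi)\le\underline V_T(\pi)$ for every policy. In particular,
$$\underline V_T(\widehat\pi)\ge\sup_\pi\underline V_T^{4\epsilon T}(\pi;K)-\epsilon.$$

Apply Theorem 3.3 with $b=4\epsilon T$, noting that $\min(1,b)/2\le\alpha\le\min(1,b)$. If $b\le1$, its bound is at most $C\epsilon\sqrt{T\log(1/\epsilon)}$, and $\epsilon\sqrt T\le\sqrt\epsilon$. If $b>1$, its bound is at most
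$$C\sqrt{\epsilon+\log(4T)/T}\le C\sqrt{\epsilon\log(1/\epsilon)},$$
and $\sqrt\epsilon\le2\epsilon\sqrt T$. $\square$

### A.6. Proof of Theorem 4.3

The form of $\chi$ is known for Perron eigenvalues in asset pricing (Christensen, 2017). The bilinear argument below parallels Kallus & Uehara (2022).

*Proof.* Fix $\pi$, and let $s$ range over a compact set. For $\omega'$ supported on $a=\pi(x)$, put
$$R(\omega',h')=\mathbb E\big[\omega'(X,A)\{Se^{sy(X')}h'(X')-e^{\Lambda_\pi(s)}h'(X)\}\big].$$
This bilinear form vanishes if $h'=h_s$ or $\omega'=\omega_s$, by the two eigenequations. The density bounds and Cauchy–Schwarz give
$$R(\omega',h')=R(\omega'-\omega_s,h'-h_s)=O(\|\omega'-\omega_s\|\,\|h'-h_s\|).\tag{14}$$
The difference $e^{\widehat\Lambda}-e^\Lambda$ is the empirical version of $R(\widehat\omega,\widehat h)$ divided by $\mathbb P_n[\widehat\omega\widehat h]$, which is bounded away from zero. Conditioning on the training sample, (14) and Chebyshev's inequality prove (i).

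For (ii), we first record a perturbation bound. Suppose the kernel in (1) is multiplied by $e^{O(\zeta)}$. The contraction in Lemma A.1 shows that $h_s$ changes by $O(\zeta)$. The Doeblin condition shows that the invariant law $h_s\nu_s$ changes by $O(\zeta)$ in total variation. One further transition gives the same bound for its density. In particular, $\chi_{\pi,s}$ is continuous in $s$.

Under the rate conditions, (14) and Chebyshev's inequality now give
$$\widehat L_\pi-G_\pi(\widehat\beta)=\mathbb P_n\varphi+o_p(n^{-1/2}).$$
Since $G_\pi'(\beta^*)=0$, Lemma A.1(c) gives $L_\pi-G_\pi(\widehat\beta)=O_p\{(\widehat\beta-\beta^*)^2\}$. This proves the expansion.

Finally, consider a submodel $dP_\zeta=(1+\zeta\ell)\,dP$ with bounded score $\ell$. Apply (14) under $P_\zeta$, using the nuisance pair of $P$. By the perturbation bound,
$$\Lambda_{\pi,\zeta}(s)=\Lambda_\pi(s)+\zeta\,\mathbb E[\chi_{\pi,s}\ell]+O(\zeta^2)$$
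uniformly on compact sets. Each $\Lambda_{\pi,\zeta}$ is a limit of normalized log moment generating functions, so it is convex. Hence $G_{\pi,\zeta}$ is concave in $1/\beta$, and its maximizers tend to $\beta^*$. The envelope theorem shows that $L_\pi$ has derivative $\mathbb E[\varphi\ell]$. The tangent space is unrestricted, so $\varphi$ is the EIF. $\square$

### A.7. Proof of Theorem 5.1

*Proof.* The formula for $L_{\min}$ follows from Lemma A.1(b). Lemma A.3, with $m=0$ and $\bullet=\min$, gives $\sup_\pi\underline V_T(\pi)\le L_{\min}+C\gamma_T$. Since $G_{\pi^*}(\beta)=G_{\min}(\beta)$, (13) gives $\underline V_T(\pi^*)\ge L_{\min}-C\gamma_T$.

Applying (13) to $1-y$ with $\bullet=\max$ shows that every policy has value at most $U_{\max}+C\gamma_T$ under every compatible law. Thus $\mathrm{Reg}_T(\pi^*)\le U_{\max}-L_{\min}+C\gamma_T$.

For the converse, fix any policy $\pi$ and let $J=\lceil\log_2T\rceil$. We may assume $J\le T/2$. Use any $w\in\mathcal W_0$ for the first $J$ steps. Under $P_w^\pi$, some sequence $\bar a^\circ$ of $J$ initial actions has probability at most $2^{-J}$.

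From each history $H_J$, continue with $w_J/u_{T-J}(x_J)$ times a weight from Lemma A.3, taken with $m=0$, horizon $T-J$ and baseline state $x_J$. After $\bar a^\circ$, use the weight for $\bullet=\max$ and outcome $1-y$. After any other sequence, use the weight for $\bullet=\min$ and outcome $y$. The constructions are measurable in $x_J$, and the result lies in $\mathcal W_0$.

Under this law, $\pi$ has value at most $L_{\min}+J/T+2^{-J}+C\gamma_T$. The policy that plays $\bar a^\circ$ and then follows the policy from Lemma A.3 has value at least $U_{\max}-J/T-C\gamma_T$. Hence $\mathrm{Reg}_T(\pi)\ge U_{\max}-L_{\min}-C\gamma_T$. $\square$

### A.8. Proof of Theorem 5.2

*Proof.* (i) Each living transition has expected count at least $nc^2/(|\mathcal X|^2|\mathcal A|)$. If $\epsilon\le1/4$, the multiplicative Chernoff bound and a union bound give (2) with probability at least $1-1/n$. Theorem 4.1 applies on that event, and both errors are at most one elsewhere. If $\epsilon>1/4$, then $n$ is bounded in terms of $c$, $|\mathcal X|$ and $|\mathcal A|$, and it suffices to enlarge $C'$.

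(ii) Let $\mathcal X=\{0,1\}^2$, $\mathcal A=\{0,1\}$ and $y(x)=(x^{(1)}+x^{(2)})/2$, and let $q$ be uniform. Given survival under action $a$, the next coordinates are independent $\mathrm{Ber}(1/2)$ and $\mathrm{Ber}(1/2+a\Delta)$. The number $\Delta\le1/4$ is chosen below.

The survival probability is $1/2$ in model I and $e^{a\delta}/2$ in model II, where $\delta=1/(10\sqrt n)$. Both models satisfy the assumptions with $c=1/4$, and $u_k=2^{-k}$. The Kullback–Leibler divergence of the sample in model II from that in model I is at most $n(e^\delta-1)^2\le1/25$. Their total variation distance is therefore below $1/2$.

Let $k_t$ count the uses of action $1$ in the first $t$ decisions. In model I the only element of $\mathcal W_0$ is $w_t=2^{t-T}$, so
$$\underline V_T^{\rm I}(\pi)=\frac12+\frac{\Delta\,\mathbb E^\pi_wk_T}{2T}.\tag{15}$$

For model II, put $T_1=\lfloor T/2\rfloor$, $\theta=\delta T_1/2$ and $j=\lceil\theta\rceil$. Among the last $T-T_1$ steps, take $j$ disjoint blocks of length $\lfloor(T-T_1)/j\rfloor$. Let $B_i$ be the sum of $X_t^{(1)}-1/2$ over block $i$, and set
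$$F=\prod_{i=1}^j\{1-(\theta/j)\operatorname{sign}B_i\}.$$
Under fair coins, $F$ has mean one, and $0\le F\le e^\theta$. A centered sum of $l$ fair coins has mean absolute value of order $\sqrt l$. Reweighting by $F$ therefore lowers the mean time-averaged outcome by
$$\rho=\frac{\theta\,\mathbb E|B_1|}{2T}\asymp\frac{\theta}{\sqrt{jT}}\asymp r_{n,T}.$$
The number $\rho$ is at most $1/4$ and does not depend on $\Delta$. Take $\Delta=\rho/2$.

Let $E=\{k_{T_1}\ge T_1/2\}$. Define $F_t$ to be the conditional mean of $F$ given the coins up to time $t$ when $t\ge T_1$ and $E$ occurs, and $F_t=1$ otherwise. Then
$$w_t=2^{t-T}e^{-\delta k_t}F_t$$
is conservative in model II. It satisfies $w_T\le1$, because $\delta k_T\ge\theta$ on $E$. Its first $T_1$ steps have the same law as those of the always-survivors in model I. Writing $p$ for the common probability of $E$ under a policy $\pi$, we get
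$$\underline V_T^{\rm II}(\pi)\le\frac12+\frac\Delta2-p\rho.\tag{16}$$

For the always-treat policy $p=1$, so (15) and (16) separate the two estimands by at least $\rho$.

For learning, never treating has value $1/2$ in model II. If $p\ge1/2$, then (16) shows that $\pi$ loses at least $\rho/4$ there. If $p<1/2$, then (15) shows that it loses at least $\Delta T_1/(8T)\ge\rho/48$ in model I. Thus the two nonnegative losses of every policy sum to at least $\rho/48$. Le Cam's two-point inequality now gives both lower bounds. $\square$
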